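# Minimax rates under interval censoring "case 1" over weighted Besov balls: Cantor designs and a critical reverse Hölder constant

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the $\mathbb L_2$ estimation of a cumulative distribution function under interval censoring "case 1". The inspection density is known and satisfies a reverse Hölder inequality. The data are exponentially strongly mixing, with a bound on pair probabilities. Chesneau and Willer obtained the rate $(\ln n/n)^{2s/(2s+1)}$ over weighted Besov balls. We determine the minimax risk, up to constants, for each such density. For $s\ge1$, only the logarithm can be removed. For $0<s<1$, the exponent is never optimal, and we find the best rate that can be guaranteed under a power bound on the sublevel sets of the density. In a range of parameters, a density vanishing on a Cantor set is least favourable, whereas a single power zero is strictly easier. Finally, for each $0<s<1$, the minimax exponent is $2/3$ for all densities with reverse Hölder constant $K$ if and only if $K\le3/(2\sqrt2)$.

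**Key words and phrases:** Interval censoring, Minimax lower bounds, Warped wavelets, Muckenhoupt weights, Isotonic estimation.

**AMS Subject Classifications:** 62G05, 62G20, 62C20.

## 1 Introduction

In the interval censoring "case 1" model, a lifetime $X_i$ is never seen. One records an inspection time $U_i$, independent of $X_i$, together with
$$\delta_i=\mathbf 1_{\{X_i\le U_i\}}.$$
The process $(X_i,U_i)_{i\in\mathbb Z}$ is strictly stationary with values in $[0,1]^2$, and $U_1$ has density $g$ and distribution function $G$. From $(\delta_i,U_i)_{1\le i\le n}$, we wish to recover the distribution function $F$ of $X_1$ under the unweighted $\mathbb L_2$ risk.

For $g$ bounded above and below, two theories are available. Monotonicity leads to the squared error $n^{-2/3}$ (see [9], [2] and [20]), and smoothness $s$ leads to $n^{-2s/(2s+1)}$ (see [3]). Chesneau and Willer [5] replace the bounds on $g$ by a reverse Hölder inequality. Using the warped wavelets of [10], they obtain the upper bound $(\ln n/n)^{2s/(2s+1)}$ over weighted Besov balls, whatever the reverse Hölder constant. They give no lower bound.

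Vanishing designs have mostly been studied in regression. Isolated zeros are treated in [8] and [1]. General designs are considered for Lipschitz or Hölder classes in [13], [15] and [19], the last under a local mass condition that excludes power zeros. The pointwise optimality of isotonic least squares is proved in [4]. To our knowledge, the minimax risk over the distribution functions in a weighted Besov ball was not known.

We compute this risk for every design allowed in [5]. For $0<s<1$, monotonicity and smoothness interact. Suppose, for example, that $s=1/2$ and that $\{g\le\varepsilon\}$ has length $O(\varepsilon)$. The result of [5] guarantees the exponent $1/2$, and so does monotonicity alone. The density $g(x)=4|x-1/2|$ has exponent $2/3$. We show that the exact guarantee is $3/5$, and that it is reached by a continuous density vanishing on a Cantor set. We also show that the numerical value of the reverse Hölder constant matters, with a transition at $3/(2\sqrt2)$.

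Section 2 states the assumptions and Section 3 describes the function classes. The estimators appear in Section 4 and the results in Section 5. Section 6 contains the proofs.

## 2 Notations and assumptions

We write $|E|$ for Lebesgue measure and $\langle f\rangle_E=|E|^{-1}\int_Ef$. The positive constants $c,C$, and those implicit in $\asymp$, may depend on $g$, on the wavelet basis and on the fixed parameters. They never depend on $n$ or $F$. Throughout, $n$ is large enough.

### 2.1 Assumptions on the dependence

Let $\alpha_m$ be the strong mixing coefficients of $(X_i,U_i)_{i\in\mathbb Z}$. Fix $\gamma,c_0>0$ and $\Lambda\ge1$. We assume that, for all $m\ge1$ and all intervals $B$,
$$\alpha_m\le\gamma e^{-c_0m},\qquad \mathbb P(\delta_0=\delta_m=1,\ U_0\in B,\ U_m\in B)\le\Lambda\,\mathbb P(U_0\in B)^2.\tag{2.1}$$
This holds for independent data, and it follows from conditions (2.2) and (2.5) of [5]. For the maximum likelihood estimator only, we also use
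$$\mathbb P(U_0\in B,\ U_m\in B)\le\Lambda\,\mathbb P(U_0\in B)^2.\tag{2.2}$$

### 2.2 Assumptions on the density

The density $g$ is known. We call it *admissible with constant $K$* if $g>0$ almost everywhere and
$$\langle g^2\rangle_B^{1/2}\le K\langle g\rangle_B\quad\text{for all intervals }B\subset[0,1].$$
Put $w=1/(g\circ G^{-1})$ and $w(E)=\int_Ew$, so that $w([0,1])=1$. The substitution $t=G(x)$ turns admissibility into the Muckenhoupt condition
$$\langle w\rangle_I\langle1/w\rangle_I\le K^2\quad\text{for all intervals }I\subset[0,1].\tag{2.3}$$
Conversely, every positive $w$ of integral one satisfying (2.3) defines an admissible density through $G^{-1}(t)=\int_0^tw$.

We say that $g$ *has index* $a\in(0,1)$ if
$$w(E)\le C|E|^{1-a}\quad\text{for all Borel sets }E\subset[0,1].\tag{2.4}$$
Equivalently, $|\{g\le\varepsilon\}|=O(\varepsilon^{(1-a)/a})$. Thus $g(x)\asymp|x-x_0|^u$ has index $u/(1+u)$.

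## 3 Warped wavelets and weighted Besov balls

Let $I_{j,k}=(k2^{-j},(k+1)2^{-j}]$. We use a boundary corrected orthonormal basis $(\phi_{\tau,k})_k$, $(\psi_{j,k})_{j\ge\tau,k}$ of $\mathbb L_2([0,1])$, as in [6], which is Lipschitz and has at least two vanishing moments. Each $\psi_{j,k}$ is supported in an interval $Q_{j,k}\supset I_{j,k}$ of length at most $C2^{-j}$, and $|\psi_{j,k}|+2^{-j}|\psi'_{j,k}|\le C2^{j/2}$. The scaling functions satisfy the same bounds.

Set $H=F\circ G^{-1}$ and $\beta_{j,k}=\int_0^1H\psi_{j,k}$. For $s,M>0$, let $\mathcal F_s(M)$ be the set of distribution functions of laws on $[0,1]$, atoms allowed, that lie in the ball $B^w_{s,\infty}(M)$ of [5]:
$$\sum_k\beta_{j,k}^2\,w(I_{j,k})\le M2^{-j(2s+1)},\qquad j\ge\tau.\tag{3.1}$$
The minimax risk is
$$R_n(g,s)=\inf_{\hat F}\ \sup\ \mathbb E\int_0^1(\hat F-F)^2,$$
where the supremum runs over $F\in\mathcal F_s(M)$ and over the processes satisfying (2.1). In the warped scale, the loss is the square of the norm $\|f\|_w=(\int f^2w)^{1/2}$.

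For $j\ge2$, let $\mathcal D_j=\{I_{j,k}:1\le k\le2^j-2\}$. We call these intervals *inner*. The maximal inner intervals,
$$L_j^-=(2^{-j},2^{1-j}],\qquad L_j^+=(1-2^{1-j},1-2^{-j}],\qquad j\ge2,$$
form a partition of $(0,1)$.

For $0<s<1$, let $\mathcal N_s$ be the set of measures $\nu$ on $(0,1)$, of mass at most one, such that
$$e_j(\nu):=\sum_{I\in\mathcal D_j}\nu(I)^2w(I)\le2^{-2js},\qquad j\ge2.$$
For a finite family $\mathcal A$ of disjoint inner intervals, put
$$S_n(\nu,\mathcal A)=\sum_{I\in\mathcal A}\min\Big(\nu(I)^2,\frac1{n|I|}\Big)w(I),\qquad \Psi_n(g,s)=\sup_{\nu\in\mathcal N_s}\sup_{\mathcal A}S_n(\nu,\mathcal A).$$

## 4 Estimators

Let $T_i=G(U_i)$ and $\Gamma_n(I)=n^{-1}\sum_{i=1}^n\delta_i\mathbf 1_{\{T_i\in I\}}$. The $T_i$ are uniform and $\mathbb E\Gamma_n(I)=\int_IH$. We estimate $H$ by the max–min rule
$$\hat H(t)=\min\Big(1,\ \sup_{0\le x<t}\ \inf_{t<y\le1}\frac{\Gamma_n((x,y])}{y-x}\Big),\qquad0<t<1.$$

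If $g$ degenerates at an endpoint, we make the estimator constant near that endpoint. Put
$$v_j^\pm=w(L_j^\pm)\min(1,2^j/n).$$
Let $J_\pm$ be the first $j\ge2$ with $v_j^\pm>2^{-2js}$, or $\infty$ if there is none. With $t_-=2^{1-J_-}$ and $t_+=1-2^{1-J_+}$, define
$$\tilde F(x)=\hat H\big(\max(t_-,\min(G(x),t_+))\big).$$

We also consider the nonparametric maximum likelihood estimator $\hat F_{\rm ML}$. This is any nondecreasing $[0,1]$-valued minimizer of $\sum_i(\delta_i-f(U_i))^2$ (see [9]). It uses neither $g$ nor $s$.

## 5 Minimax performances

### 5.1 Theoretical results

**Theorem 5.1** *Let $g$ be admissible.*

*(i) If $0<s<1$, then $R_n(g,s)\asymp\Psi_n(g,s)$, and $\tilde F$ attains this order. If $g$ is bounded away from zero near $0$ and $1$, the order is also attained by $\hat H\circ G$ and, under (2.2), by $\hat F_{\rm ML}$.*

*(ii) If $s\ge1$, then $R_n(g,s)\asymp n^{-2s/(2s+1)}$.*

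Part (ii) follows from standard arguments and is included for completeness. The next two theorems draw the consequences of part (i). For $s,a\in(0,1)$, let
$$\bar s=\max\Big(s,\frac{1-a}2\Big),\qquad\theta(s,a)=\frac{2\bar s(1+a)}{4\bar s+3a-1},$$
$$r_n(s,a)=\begin{cases}n^{-2/3},&a<1/3,\\ n^{-2/3}(\ln n)^{1/3},&a=1/3,\\ n^{-\theta(s,a)},&a>1/3.\end{cases}$$

**Theorem 5.2** *Let $s,a\in(0,1)$.*

*(i) Every admissible $g$ with index $a$ satisfies $cn^{-2/3}\le R_n(g,s)\le Cr_n(s,a)$.*

*(ii) There is a continuous admissible $g$ with index $a$, not depending on $n$, such that $R_n(g,s)\asymp r_n(s,a)$. When $a>1/3$ and $s>(1-a)/2$, the image under $G$ of its zero set is a Cantor set of dimension $(2s-1+a)/(1+a)$.*

**Theorem 5.3** *Let $0<s<1$ and $K>1$. Put $a_K=\sqrt{1-K^{-2}}$ and $K_*=3/(2\sqrt2)$.*

*(i) Every $g$ admissible with constant $K$ satisfies $R_n(g,s)\le Cr_n(s,a_K)$. Hence $R_n(g,s)\asymp n^{-2/3}$ if $K<K_*$, and the same holds up to a factor $(\ln n)^{1/3}$ if $K=K_*$.*

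*(ii) If $K>K_*$, there are a bounded density $g$, admissible with constant $K$, and a number $\theta<2/3$ such that $R_n(g,s)\ge cn^{-\theta}$.*

*(iii) If $K>K_*$ and $s\le(1-a_K)/2$, the bound in (i) is attained. The density $g(x)=(u+1)x^u$ with $u=a_K/(1-a_K)$ is admissible with constant $K$, and $R_n(g,s)\asymp n^{-(1-a_K)}$.*

All our lower bounds use independent observations. Those in Theorems 5.1(ii), 5.2 and 5.3(ii) also use only lifetimes with a density, so they hold under all the assumptions of [5].

The identity
$$(1+a)(2\bar s+1)-(4\bar s+3a-1)=2(1-\bar s)(1-a)$$
shows that $\theta(s,a)>2s/(2s+1)$. Moreover, $\theta(s,a)\to2s/(2s+1)$ as $a\to1$. So, for $0<s<1$, **the exponent of [5] is the infimum of the minimax exponents over the admissible designs, and no design attains it.**

### 5.2 Two comparisons

**Proposition 5.4** *Let $0<s<1$ and $g(x)\asymp|x-x_0|^u$, with $x_0\in[0,1]$ and $u>0$. Put $a=u/(1+u)$. Then*
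$$R_n(g,s)\le C\big(n^{-2/3}\ln n+n^{-2s/(2s+a)}\big).$$

If $a>1/3$ and $(1-a)/2<s<1$, both exponents exceed $\theta(s,a)$. In this range, a single power zero is therefore not least favourable.

**Proposition 5.5** *Let $0<s<1$ and $F\in\mathcal F_s(M)$. Under the assumptions of [5, Section 2], the hard thresholding estimator [5, (4.2)], built on the basis of Section 3, has risk at most $C(\ln n)^3R_n(g,s)$.*

Thus the estimator of [5] itself achieves the faster rates, up to logarithms.

### 5.3 Conclusion and discussion

For $s\ge1$, the bound of [5] can be improved by its logarithmic factor and no more. For $s<1$, it can always be improved by a power of $n$, and Theorem 5.2 gives the exact guaranteed gain for each index. Two questions are not settled here:

- the worst exponent for a fixed $K>K_*$ when $(1-a_K)/2<s<1$, which we only place in $[\theta(s,a_K),2/3)$;
- adaptation to $s$ without logarithmic loss when $g$ degenerates at an endpoint.

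## 6 Proofs

Except in the proof of Theorem 5.1(ii), we have $0<s<1$. We write $\Psi_n=\Psi_n(g,s)$. A measure $\mu$ is called *regular* if $c\mu\in\mathcal N_s$ for a constant $c$. In that case $S_n(\mu,\mathcal A)\le C\Psi_n$.

### 6.1 Auxiliary results

By (2.3) and the Cauchy–Schwarz inequality,
$$\langle|f|\rangle_I^2\,w(I)\le K^2\int_If^2w.\tag{6.1}$$
Taking indicators shows that $w$ is *doubling*: two intervals of lengths comparable to $\ell$, at distance $O(\ell)$, have comparable weights. It also shows that each half of $I$ has weight at most $(1-1/(4K^2))w(I)$.

Bounded overlap and doubling give, for $f=\sum_kc_k\psi_{j,k}$ or $f=\sum_kc_k\phi_{j,k}$,
$$\|f\|_w^2+4^{-j}\|f'\|_w^2\le C2^j\sum_kc_k^2w(I_{j,k}).\tag{6.2}$$

Lebesgue measure belongs to $\mathcal N_s$. Cutting $(1/4,3/4]$ into dyadic intervals of length $\asymp n^{-1/3}$ gives
$$\Psi_n\ge cn^{-2/3}.\tag{6.3}$$

**Lemma 6.1** *Let $H:(0,1)\to[0,1]$ be nondecreasing and right-continuous, and let $\nu=dH$.*

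*(i) If (3.1) holds, then $\nu$ is regular.*

*(ii) Suppose that $\nu$ is regular. Let $H^{(j)}$ equal $H$ on $[2^{-j},1-2^{-j}]$ and take the nearest endpoint value outside. Then $\|H-H^{(j)}\|_w\le C2^{-js}$ for $j\ge1$, and (3.1) holds with some constant $C$ in place of $M$.*

**Proof of Lemma 6.1.** (i) For $I\in\mathcal D_j$, let $3I$ be the union of $I$ and its two neighbours. Let $\Delta_If$ be the mean of $f$ on the right neighbour minus its mean on the left one. Define
$$\pi_j(f)^2=\sum_{I\in\mathcal D_j}(\Delta_If)^2w(I).$$
Then $\pi_j$ is a continuous seminorm on $\mathbb L_2([0,1])$. Monotonicity gives $\nu(I)\le\Delta_IH$, so $e_j(\nu)\le\pi_j(H)^2$.

For Lipschitz $f$, we have $|\Delta_If|\le\min(3\langle|f|\rangle_{3I},\int_{3I}|f'|)$. By (6.1),
$$\pi_j(f)\le C\min(\|f\|_w,2^{-j}\|f'\|_w).$$
Apply this to $H_i=\sum_k\beta_{i,k}\psi_{i,k}$, using (6.2), and to the scaling part of $H$, whose derivative is bounded. Since $0<s<1$,
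$$\pi_j(H)\le C2^{-j}+C\sum_{i\ge\tau}2^{-is}\min(1,2^{i-j})\le C2^{-js}.$$

(ii) For $t\le2^{-j}$,
$$H(2^{-j})-H(t)\le\sum_{i>j}\nu(L_i^-)\mathbf 1_{\{t\le2^{1-i}\}}.$$
By doubling, the $i$-th term has norm at most $Ce_i(\nu)^{1/2}\le C2^{-is}$. The right endpoint is treated in the same way, and the first claim follows.

Since $\int\psi_{j,k}=0$,
$$2^{j/2}|\beta_{j,k}|\le C\sum_{I\in\mathcal D_j,\ I\cap Q_{j,k}\ne\emptyset}\nu(I)+C\langle|H-H^{(j)}|\rangle_{Q_{j,k}}.$$
Square, multiply by $w(I_{j,k})$ and sum over $k$. By doubling and (6.1), the result is at most $Ce_j(\nu)+C\|H-H^{(j)}\|_w^2\le C2^{-2js}$. $\square$

**Lemma 6.2** *Let $\nu$ be regular and let $\mu$ have mass at most $C$. Suppose that every inner $I$ is contained in an inner $I'$ with $\mu(I)\le C\nu(I')|I|/|I'|$. Then $\mu$ is regular.*

**Proof of Lemma 6.2.** Grouping the intervals according to $I'$ gives
$$e_j(\mu)\le C\sum_{i\le j}4^{i-j}e_i(\nu)\le C2^{-2js}.\qquad\square$$

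**Lemma 6.3** *Let $\nu$ be regular, and let $\mathcal H$ be the finite set of inner intervals with $9n|I|\nu(I)^2>1$. Then*
$$\sum_{I\in\mathcal H}\frac{w(I)}{n|I|}\le C\Psi_n.\tag{6.4}$$
*Moreover,*
$$\sum_{j\ge2}\min(v_j^\pm,2^{-2js})\le C\Psi_n.\tag{6.5}$$

**Proof of Lemma 6.3.** An inner interval containing a member of $\mathcal H$ belongs to $\mathcal H$. Let $\mathcal A$ consist of those halves of members of $\mathcal H$ which are not in $\mathcal H$. This family partitions $\bigcup\mathcal H$. Let $\mu$ spread the mass $(n|J|)^{-1/2}$ uniformly on each $J\in\mathcal A$.

The minimal members of $\mathcal H$ are disjoint. Summing a geometric series along their ancestors gives, for $I\in\mathcal H$,
$$\mu(I)\le C\sum_{I'\in\mathcal H,\ I'\subset I}(n|I'|)^{-1/2}\le C\sum_{I'\text{ minimal},\ I'\subset I}(n|I'|)^{-1/2}\le C\nu(I).$$
In particular, $\mu$ has bounded mass.

An inner $I\notin\mathcal H$ with $\mu(I)>0$ lies in some $J\in\mathcal A$. The parent $I'$ of $J$ belongs to $\mathcal H$, so $\mu(I)\le C\nu(I')|I|/|I'|$. By Lemma 6.2, $\mu$ is regular. Hence
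$$\sum_{I\in\mathcal H}\frac{w(I)}{n|I|}=\sum_{J\in\mathcal A}w(J)\sum_{I\in\mathcal H,\ I\supset J}\frac1{n|I|}\le\sum_{J\in\mathcal A}\frac{w(J)}{n|J|}=S_n(\mu,\mathcal A)\le C\Psi_n.$$

For (6.5), fix a sign and omit it. Let $j_n=\lfloor\log_2n\rfloor$. For $2\le j\le j_n$, define $m_j\ge0$ by
$$m_j^2w(L_j)=\min(v_j,2^{-2js}),$$
and now let $\mu$ spread the mass $m_j$ uniformly on $L_j$. Since $m_j^2\le2^j/n$, the mass of $\mu$ is bounded. Also $e_j(\mu)\le\sum_{i\le j}4^{i-j}2^{-2is}$, so $\mu$ is regular.

The terms $j\le j_n$ in (6.5) add up to $S_n(\mu,\{L_2,\dots,L_{j_n}\})\le C\Psi_n$. For $j>j_n$, the consequences of (6.1) give $v_j\le C(1-1/(4K^2))^{j-j_n}v_{j_n}$. The remaining terms therefore sum to at most $C$ times the term $j_n$. $\square$

The next bound combines the use of the max–min formula in [20] with the largest-gap moment argument of [7].

**Proposition 6.4** *Assume (2.1) and let $\nu=dH$. If $0<h<\min(t,1-t)$, then*
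$$\mathbb E(\hat H(t)-H(t))^2\le2\nu((t-h,t+h])^2+C\min\Big(1,\frac1{nh}\Big).$$
*Under (2.2), the same bound holds for $\hat F_{\rm ML}\circ G^{-1}$.*

**Proof of Proposition 6.4.** The error is at most one, so we may assume $h\ge1/n$. Put $Z=\Gamma_n-\mathbb E\Gamma_n$.

*Fourth moment.* Let $I$ be an interval of length at most $\ell$, where $\ell\ge1/n$. Let $\xi_i$ be the centred version of $\delta_i\mathbf 1_{\{T_i\in I\}}$. We have $|\xi_i|\le1$, $\mathbb E|\xi_i|\le2\ell$ and, by (2.1), $\mathbb E|\xi_i\xi_k|\le(\Lambda+3)\ell^2$ for $i\ne k$.

Split a product of the $\xi_i$, with ordered indices, at a gap of size $m$. If $m\ge1$, the covariance of the two factors is bounded in absolute value by
$$\min(C\ell^2,4\alpha_m)\le C\ell\sqrt{\alpha_m}.$$
The last bound also holds for $m=0$, with $\alpha_0=1$. In particular, $\sum_{i\le k}|\mathbb E\xi_i\xi_k|\le Cn\ell$.

Split each ordered quadruple at its largest gap. There are at most $3n(m+1)^2$ quadruples with largest gap $m$. The product of the two expectations vanishes unless the split is in the middle. Hence
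$$\mathbb EZ(I)^4\le Cn^{-4}\big(n\ell+(n\ell)^2\big)\le C\ell^2/n^2.$$

*Maximal inequality.* Fix $y$. Each interval $(y-i/n,y]$ with $i\le2^k$ is a union of dyadic blocks of grid cells, with at most one block of each length $2^l/n$. There are $2^{k-l}$ possible blocks of that length. So
$$\Big\|\max_{i\le2^k}|Z((y-i/n,y])|\Big\|_{\mathbb L_4(\mathbb P)}\le C\sum_{l\le k}2^{(k-l)/4}\frac{2^{l/2}}n\le C\frac{2^{k/2}}n.$$
Allowing a left endpoint between grid points adds at most $1/n$, because $\Gamma_n$ is a positive measure and $\mathbb E\Gamma_n(I)\le|I|$. The same estimates hold when the left endpoint is the fixed one.

Let $Y$ be the supremum of $|Z(I)|/|I|$ over the intervals $I=(x,t+h]$ with $0\le x\le t$ and $I=(t-h,y]$ with $t\le y\le1$. Summing over dyadic ranges of $|I|$ gives $\|Y\|_{\mathbb L_4(\mathbb P)}\le C(nh)^{-1/2}$.

*Conclusion.* Take $y=t+h$, and then $x=t-h$, in the definition of $\hat H$. This gives
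$$H(t-h)-Y\le\hat H(t)\le H(t+h)+Y,$$
which proves the first claim.

Under (2.2), the same estimates apply to the empirical measure $\Gamma_n'$ of the $T_i$. Let $Y'$ be the corresponding supremum. If $Y'\le1/2$, all the above intervals satisfy $\Gamma'_n(I)\ge|I|/2$. The max–min formula for isotonic regression then gives
$$\inf_{y\ge t}\frac{\Gamma_n((t-h,y])}{\Gamma_n'((t-h,y])}\le\hat F_{\rm ML}(G^{-1}(t))\le\sup_{x\le t}\frac{\Gamma_n((x,t+h])}{\Gamma_n'((x,t+h])}.$$
So the estimator lies between $H(t-h)-2(Y+Y')$ and $H(t+h)+2(Y+Y')$. If $Y'>1/2$, this holds trivially. $\square$

### 6.2 Proof of Theorem 5.1

*Upper bound in (i).* By Lemma 6.1, $\nu=dH$ is regular. Call an interval *deep* if it is a half of an inner interval. Both neighbours of a deep interval are inner.

Let $\mathcal P$ be the family of maximal deep intervals $J$ with $n|J|\nu(3J)^2\le1$. This inequality holds whenever $|J|\le1/n$, so $\mathcal P$ partitions $(0,1)$. Proposition 6.4 with $h=|J|$ gives
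$$\mathbb E\int_J(\hat H-H)^2w\le Cw(J)\min\Big(1,\frac1{n|J|}\Big),\qquad J\in\mathcal P.$$
If $J$ is a half of $L_j^\pm$, this is at most $Cv_j^\pm$.

Otherwise, the parent $J'$ of $J$ is deep and $n|J'|\nu(3J')^2>1$. One of the three intervals forming $3J'$ then belongs to the set $\mathcal H$ of Lemma 6.3. Each member of $\mathcal H$ arises at most six times in this way. By doubling and (6.4), these $J$ contribute at most $C\Psi_n$ in total. Thus
$$\mathbb E\int_{t_-}^{t_+}(\hat H-H)^2w\le C\Psi_n+C\sum_\pm\sum_{2\le j<J_\pm}v_j^\pm\le C\Psi_n,\tag{6.6}$$
by (6.5) and the definition of $J_\pm$.

Suppose that $j=J_-$ is finite. Use Lemma 6.1(ii), and Proposition 6.4 at $t_-$ with $h=2^{-j}$. They give
$$\mathbb E\int_0^{t_-}(\hat H(t_-)-H)^2w\le C\big(2^{-2js}+e_j(\nu)+v_j^-\big).$$
We have $v_j^-\le C2^{-2js}$. This is trivial for $j=2$, and otherwise follows from $v_j^-\le Cv_{j-1}^-$. Moreover, $2^{-2js}=\min(v_j^-,2^{-2js})\le C\Psi_n$. The right endpoint is similar. Hence $\tilde F$ has risk at most $C\Psi_n$.

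Without the boundary correction, the argument for (6.6) gives the bound $C\Psi_n+C\sum_\pm\sum_jv_j^\pm$. If $w$ is bounded near $0$ and $1$, the double sum is $O(n^{-1}\ln n)$, which is absorbed by (6.3). This proves the claims on $\hat H\circ G$ and $\hat F_{\rm ML}$.

*Lower bound in (i).* We use independent data and the following form of Assouad's lemma (see [17, Section 2.7.2]). Consider functions $H_\varepsilon$, $\varepsilon\in\{0,1\}^{\mathcal A}$, whose restrictions to disjoint sets $I\in\mathcal A$ depend only on $\varepsilon_I$. Let $d_I$ be the $\|\cdot\|_w$ distance between the two restrictions to $I$. If changing one coordinate produces a Kullback–Leibler divergence of at most $1/2$, then every estimator has maximal risk at least $c\sum_Id_I^2$.

Fix $\nu\in\mathcal N_s$ and $\mathcal A$, and put $m_I=\min(\nu(I),(n|I|)^{-1/2})$. Let $\nu_\varepsilon$ spread the mass $m_I$ uniformly on the first quarter of $I$ if $\varepsilon_I=1$, and on its last quarter otherwise.

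If an inner $J$ lies in some $I\in\mathcal A$, then $\nu_\varepsilon(J)\le4\nu(I)|J|/|I|$. If not, then $\nu_\varepsilon(J)\le\nu(J)$. By Lemmas 6.2 and 6.1(ii), for a small constant $\eta\le1/2$,
$$H_\varepsilon(t)=\tfrac14+\eta\,\nu_\varepsilon((0,t]),\qquad0\le t<1,$$
defines an element $H_\varepsilon\circ G$ of $\mathcal F_s(M)$.

Changing $\varepsilon_I$ changes $H_\varepsilon$ only on $I$. The change is at most $\eta m_I$, with equality on the middle half of $I$. So $d_I^2\ge cm_I^2w(I)$, by doubling. The divergence between Bernoulli laws with parameters $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. Therefore the divergence between the samples is at most $Cn|I|\eta^2m_I^2\le C\eta^2$, which is at most $1/2$ for $\eta$ small. We obtain $R_n(g,s)\ge cS_n(\nu,\mathcal A)$, as required.

If $\bigcup\mathcal A$ lies in a fixed compact subset of $(0,1)$, we may replace the term $1/4$ by $(1-\eta\sum_Im_I)t$. The wavelet coefficients do not change, and $H_\varepsilon$ stays away from $0$ and $1$ on that compact set. The lifetimes then have densities. This variant applies to (6.3) and to the constructions for Theorems 5.2(ii) and 5.3(ii).

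*Proof of (ii).* Choose $J$ with $2^J\asymp n^{1/(2s+1)}$. By (2.1), the covariance at lag $m\ge1$ of the variables $\delta_i\psi_{j,k}(T_i)$ is bounded by $C2^j\min(4^{-j},\alpha_m)\le C\sqrt{\alpha_m}$. Their empirical mean is thus an unbiased estimator of $\beta_{j,k}$ with variance at most $C/n$. The same holds for the scaling coefficients. By (6.2), the root of the risk of the projection estimator at level $J$ is at most
$$C\sum_{j\le J}(2^j/n)^{1/2}+C\sum_{j>J}2^{-js}\le C2^{-Js}.$$

For the lower bound, take a maximal set of indices $k$ for which the $Q_{J,k}$ are disjoint and contained in $(1/4,3/4)$. Put
$$H_\varepsilon(t)=t+\eta2^{-J(s+1/2)}\sum_k\varepsilon_k\psi_{J,k}(t).$$
Since $s\ge1$, for small $\eta$ these functions are increasing, satisfy (3.1) and meet the divergence condition. By (6.1) and $\int|\psi_{J,k}|\ge c2^{-J/2}$, we have $\|\psi_{J,k}\|_w^2\ge c2^Jw(Q_{J,k})$. By doubling, $\sum_kw(Q_{J,k})\ge c$. Assouad's lemma gives $R_n(g,s)\ge c2^{-2Js}$. $\square$

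### 6.3 Proof of Theorem 5.2

*Proof of (i).* The lower bound follows from (6.3). For the upper bound, fix $\nu\in\mathcal N_s$ and $\mathcal A$, and define $m_I$ as above. Put
$$f_j=\sum_{I\in\mathcal A\cap\mathcal D_j}m_I^2\mathbf 1_I,\qquad s_j=\int f_jw,\qquad V_j=\sum_{I\in\mathcal A\cap\mathcal D_j}m_I.$$
Then $S_n(\nu,\mathcal A)=\sum_js_j$ and $\sum_jV_j\le1$. We have $s_j\le e_j(\nu)$, and also $s_j\le\max_{I\in\mathcal D_j}w(I)\le C2^{-j(1-a)}$. Together with $f_j\le2^j/n$, this gives
$$s_j\le\min(2^j/n,\ C2^{-2j\bar s}).\tag{6.7}$$

Let $\sigma^2=2^j/n$. Then $\int f_j\le\sigma V_j2^{-j}$. By (2.4) and Hölder's inequality,
$$s_j\le C\int_0^{\sigma^2}|\{f_j>y\}|^{1-a}dy\le C\sigma^{2a}\Big(\int f_j\Big)^{1-a}\le CV_j^{1-a}n^{-(1+a)/2}2^{j(3a-1)/2}.\tag{6.8}$$

- If $a<1/3$, use (6.7) for $2^j\le n^{1/3}$ and (6.8) beyond. Both geometric sums are $O(n^{-2/3})$.
- If $a=1/3$, the levels $2^j\le n$ contribute at most $Cn^{-2/3}\sum_{2^j\le n}V_j^{2/3}\le Cn^{-2/3}(\ln n)^{1/3}$. The others contribute $O(n^{-2/3})$ by (6.7), since $\bar s\ge1/3$.
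- If $a>1/3$, use (6.8) for $2^j\le n^{(1+a)/(4\bar s+3a-1)}$ and (6.7) beyond. Both sums are $O(n^{-\theta(s,a)})$.

Theorem 5.1 now gives (i).

For (ii), call $\mathcal Z\subset(0,1)$ a *$d$-set* in either of two cases. It is a single point, and $d=0$. Or it is the self-similar set generated by $N\ge2$ similarities of a common ratio $\omega$, mapping a compact interval onto disjoint subintervals, and $d=\ln N/\ln(1/\omega)$.

The natural probability measure $\nu$ of a $d$-set satisfies $\nu(I)\le C|I|^d$ for every interval $I$. For $y\le|I|$, the set $\mathcal Z\cap I$ is covered by $C(|I|/y)^d$ intervals of length $y$.

**Lemma 6.5** *Suppose that $w(I)\asymp|I|^{1-b}$ for all intervals $I\subset[0,1]$ meeting a $d$-set $\mathcal Z$, and that $1+d-b\ge2s$. Then*
$$\Psi_n\ge cn^{-(1+d-b)/(1+2d)}.$$

**Proof of Lemma 6.5.** The natural measure satisfies $e_j(\nu)\le C2^{-j(1+d-b)}$, so it is regular. Choose $j$ with $2^{j(1+2d)}\asymp n$. Let $\mathcal A$ consist of the dyadic intervals of level $j$ that meet $\mathcal Z$. They are inner, and there are at most $C2^{jd}$ of them.

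For these intervals, $\nu(I)^2\le C2^{-2jd}\le C/(n|I|)$. By the Cauchy–Schwarz inequality,
$$S_n(\nu,\mathcal A)\ge c2^{-j(1-b)}\sum_{I\in\mathcal A}\nu(I)^2\ge c2^{-j(1+d-b)}.\qquad\square$$

*Proof of (ii).* For $a<1/3$, take $g=1$. Otherwise, let $\mathcal Z\subset[1/4,3/4]$ be a $d$-set with $0\le d<1$, and with $N=2$ if $d>0$. Put
$$b=a(1-d),\qquad w(t)=c\operatorname{dist}(t,\mathcal Z)^{-b},$$
where $c$ normalizes the integral.

We first check (2.3) and (2.4). If $\operatorname{dist}(I,\mathcal Z)\ge|I|$, then $w$ is comparable to a constant on $I$, and $w\le C|I|^{-b}$ there. Otherwise, $1/w\le C|I|^b$ on $I$, and
$$|\{t\in I:\operatorname{dist}(t,\mathcal Z)\le y\}|\le C|I|^dy^{1-d},\qquad y\le|I|.$$
Since $b<1-d$, summing over $y=2^{-i}|I|$ gives $\langle w\rangle_I\le C|I|^{-b}$. Thus (2.3) holds for some $K$. Also $w(I)\le C|I|^{1-b}$ for every $I$, with a matching lower bound when $I$ meets $\mathcal Z$.

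Taking $I=[0,1]$ gives $|\{w>\lambda\}|\le C\lambda^{-1/a}$, which implies (2.4). The density $g=1/(w\circ G)$ is continuous and vanishes exactly on $G^{-1}(\mathcal Z)$.

If $a>1/3$, choose $d=(2\bar s-1+a)/(1+a)\in[0,1)$. Then
$$1+d-b=2\bar s,\qquad1+2d=\frac{4\bar s+3a-1}{1+a},$$
and Lemma 6.5 gives $\Psi_n\ge cn^{-\theta(s,a)}$.

If $a=1/3$, choose $d\in(0,1)$ with $1+d-b\ge2s$. At stage $k\ge1$, the construction of $\mathcal Z$ opens $2^{k-1}$ gaps of length $\asymp\omega^k$. In the middle third of each, select a dyadic interval, all of the same length $\asymp\omega^k$. Let $E_k$ be their union. The sets $E_k$ are disjoint, and
$$|E_k|\asymp\omega^{k(1-d)},\qquad w(E_k)\asymp|E_k|^{2/3}.$$

The uniform probability $\nu_k$ on $E_k$ satisfies $\nu_k(I)\le C|I|^d$ for every interval $I$. For $|I|\ge\omega^k$, this follows by counting the gaps that $I$ meets. For shorter $I$, we have $\nu_k(I)\le C\omega^{k(d-1)}|I|\le C|I|^d$.

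Let $\nu=\kappa^{-1}\sum_{k\le\kappa}\nu_k$, where $\kappa=\lfloor\ln n/(6\ln(1/\omega))\rfloor$. Then $e_j(\nu)\le C2^{-j(1+d-b)}$, so $\nu$ is regular. Its density on $E_k$ is $h_k=1/(\kappa|E_k|)$.

Cut $E_k$ into dyadic intervals of length $\asymp(nh_k^2)^{-1/3}$. This is possible because $(\kappa^2/n)^{1/3}=o(\omega^\kappa)$. Each of these intervals satisfies $\nu(I)^2\asymp1/(n|I|)\asymp(h_k/n)^{2/3}$. Hence
$$\Psi_n\ge c\sum_{k\le\kappa}(h_k/n)^{2/3}w(E_k)\ge c\kappa^{1/3}n^{-2/3}.$$
Theorem 5.1 and part (i) complete the proof. $\square$

### 6.4 Proof of Theorem 5.3

Part (i) follows from Theorem 5.2(i) and the next lemma, since $a_{K_*}=1/3$. The sharp exponent in the lemma is known (see [12], [18] and [14]). We include a proof of the endpoint form that we need.

**Lemma 6.6** *If (2.3) holds with $K>1$, then (2.4) holds with $a=a_K$.*

**Proof of Lemma 6.6.** Let $w^*$ be the decreasing rearrangement of $w$. Put $W(t)=\int_0^tw^*$ and $V(t)=\int_0^t1/w^*$. We first show that
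$$W(t)V(t)\le K^2t^2,\qquad0<t<1.\tag{6.9}$$
This is clear if $w^*$ is constant on $(0,t)$. Otherwise, $y=w^*(t)$ is smaller than $\lambda=W(t)/t$. Choose a set $B$ with $|B|=t$ and $\{w>y\}\subset B\subset\{w\ge y\}$.

Since $\lambda\ge\int_0^1w$, the rising sun lemma (see [11]) provides disjoint intervals on each of which $w$ has mean $\lambda$, and outside whose union $E$ we have $w\le\lambda$ almost everywhere. By (2.3), $\lambda\int_E1/w\le K^2|E|$. Also $|E|\le t$, because $W(t')/t'<\lambda$ for $t'>t$.

Let $\Phi(z)=(\lambda-z)(y-z)/(yz)$. Almost everywhere, $\Phi(w)\le0$ on $B\setminus E$ and $\Phi(w)\ge0$ on $E\setminus B$. Since $w$ has mean $\lambda$ on both $B$ and $E$,
$$\lambda V(t)-t=\int_B\Phi(w)\le\int_E\Phi(w)=\lambda\int_E\frac1w-|E|\le(K^2-1)t.$$
This proves (6.9).

As $W'V'=1$, inequality (6.9) reads $(tW'/W)(tV'/V)\ge1-a^2$. By the arithmetic–geometric mean inequality,
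$$\frac{tW'}{(1-a)W}+\frac{tV'}{(1+a)V}\ge2.$$
So $W^{1/(1-a)}V^{1/(1+a)}t^{-2}$ is nondecreasing. Its value at $1$ is at most $K^{2/(1+a)}$. Inserting $V\ge t^2/W$ gives $W(t)\le K^{(1-a)/a}t^{1-a}$, which is (2.4). $\square$

*Proof of (ii).* We need singularities on a set of dimension close to one, with precise control of the constant in (2.3). We obtain this control by refining partitions towards their endpoints. This device is adapted from the homogenization of Stolyarov and Zatitskiy [16].

*Construction.* Since $K^2>9/8$, there is $a\in(1/3,1)$ with $(1-a^2)^{-1}<K^2$. Let $\rho\in(0,1)$ and $\lambda=\rho^{-a}$, and let $q\ge p\ge3$ be integers. We choose $\rho$, $p$ and $q$ below, in this order.

Cut $[1/p,1-1/p]$ into $N=(p-2)q$ *middle pieces* of length $1/(pq)$. Cut $(0,1/p)$ at the points $p^{-1}(1+1/p)^{-i}$, $i\ge1$, and cut $(1-1/p,1)$ symmetrically. The length of every piece is at most $1/p$ times its distance to $\{0,1\}$. The *core* of a piece is the concentric open interval of relative length $\rho$.

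Generation $0$ consists of $(0,1)$. To obtain generation $k+1$, place an affine copy of the partition in each interval of generation $k$ and take all the cores. Let $E_k$ be the union of generation $k$, so that $|E_k|=\rho^k$. Define
$$w_0=\lambda^k\quad\text{on }E_k\setminus E_{k+1}.$$
On an interval of generation $k$, and on each of its pieces, the mean of $w_0^{\pm1}$ is $\lambda^{\pm k}m_\pm$, where
$$m_\pm=\frac{1-\rho}{1-\rho\lambda^{\pm1}}.$$
We take $w=w_0/m_+$. It is bounded below, so $g$ is bounded.

*The constant in (2.3).* Let $J$ be of generation $k$, and let $I'\subset J$ be an interval sharing an endpoint with $J$. Completing the one piece that $I'$ may cut increases its length by a factor at most $1+1/p$. Hence
$$\langle w_0^{\pm1}\rangle_{I'}\le(1+1/p)\lambda^{\pm k}m_\pm.\tag{6.10}$$

Now let $I\subset(0,1)$ be any open interval. Let $k$ be the last generation having a member that contains $I$. Every nonempty intersection of $I$ with an interval of generation $k+1$ shares an endpoint with that interval. With $z=|I\cap E_{k+1}|/|I|$, inequality (6.10) gives
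$$\langle w\rangle_I\langle1/w\rangle_I\le(1+1/p)^2(1-z+z\lambda m_+)(1-z+z\lambda^{-1}m_-).$$
As $\rho\to1$, we have $\lambda^{\pm1}m_\pm\to1/(1\mp a)$. The product of the last two factors therefore converges, uniformly in $z\in[0,1]$, to
$$\frac{1-a^2(1-z)^2}{1-a^2}\le\frac1{1-a^2}<K^2.$$

Fix $\rho$ close enough to one. Since $\rho\lambda^3=\rho^{1-3a}>1$, we can then fix $p$ so large that (2.3) holds for every $q\ge p$ and that
$$\rho'\lambda^3>1,\qquad\text{where }\rho'=\rho(1-2/p).\tag{6.11}$$

*The lower bound.* The closed cores of the middle pieces generate a $d$-set $\mathcal Z\subset[1/p,1-1/p]$ with ratio $\omega=\rho/(pq)$. As $N\omega=\rho'$,
$$1-d=\frac{\ln(1/\rho')}{\ln(1/\omega)}.$$
Put $b=\ln\lambda/\ln(1/\omega)$. The intervals at stage $k$ of the construction of $\mathcal Z$ have length $\omega^k$ and weight $(\omega\lambda)^k=\omega^{k(1-b)}$. By doubling, $w(I)\asymp|I|^{1-b}$ for every interval meeting $\mathcal Z$.

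As $q\to\infty$, we have $d\to1$ and $b\to0$. Fix $q$ so large that $1+d-b\ge2s$. Condition (6.11) says that $1-d<3b$, which is equivalent to
$$\frac{1+d-b}{1+2d}<\frac23.$$
Lemma 6.5 and Theorem 5.1 prove (ii).

*Proof of (iii).* Here $w(t)=(1-a)t^{-a}$ with $a=a_K$. By scaling, it suffices to check (2.3) on the intervals $[y,1]$, where the product equals
$$\frac{1-y(y^a+y^{-a})+y^2}{(1-a^2)(1-y)^2}\le\frac1{1-a^2}=K^2.$$
Every probability measure $\nu$ on $(0,1)$ satisfies $e_j(\nu)\le2^{-j(1-a)}\le2^{-2js}$. Take $\nu$ uniform on $L_j^-$ with $2^j\asymp n$, and $\mathcal A=\{L_j^-\}$. This gives $\Psi_n\ge cn^{-(1-a)}$. It matches (i), since $\theta(s,a)=1-a$ in this range. $\square$

### 6.5 Proofs of Propositions 5.4 and 5.5

**Proof of Proposition 5.4.** We have $w(t)\asymp|t-t_0|^{-a}$ with $t_0=G(x_0)$, so $g$ is admissible. Let $\mathcal W$ consist of the inner intervals $J$ at distance at most $4|J|$ from $\{0,t_0,1\}$. It contains all the $L_j^\pm$ and has a bounded number of members at each level.

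Fix $\nu\in\mathcal N_s$ and $\mathcal A$. Attach each $I\in\mathcal A$ to the smallest $J\in\mathcal W$ containing it. If $I\ne J$, one half of $J$ is not in $\mathcal W$, so $\operatorname{dist}(J,t_0)>|J|$. In all cases, $\langle w\rangle_I\le C\langle w\rangle_J$.

The intervals attached to $J\in\mathcal D_j$ contribute at most $\nu(J)^2w(J)\le2^{-2js}$ to $S_n(\nu,\mathcal A)$. By $\min(x,y)\le x^{1/3}y^{2/3}$ and Hölder's inequality, they also contribute at most
$$Cn^{-2/3}\langle w\rangle_J\sum_I\nu(I)^{2/3}|I|^{1/3}\le C\big(\nu(J)^2w(J)\big)^{1/3}\Big(\frac{\langle w\rangle_J}n\Big)^{2/3}\le Cn^{-2/3}2^{2j(a-s)/3}.$$
Use this bound for $2^{j(2s+a)}\le n$ and the first one beyond. Summing over $j$ and applying Theorem 5.1 gives the result. $\square$

**Proof of Proposition 5.5.** The estimator of [5] keeps the empirical scaling coefficients at a level $j_0$ with $2^{j_0}\asymp\ln n$. It thresholds the empirical coefficients $\hat\beta_{j,k}$ at $\lambda_n$, a large multiple of $\sqrt{\ln n/n}$, up to a level $j_1$ with $2^{j_1}\asymp n/(\ln n)^3$.

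By [5, Propositions 6.1–6.3], these empirical coefficients are unbiased with variance at most $C/n$, and
$$\mathbb E(\hat\beta_{j,k}-\beta_{j,k})^4\le C,\qquad\mathbb P(|\hat\beta_{j,k}-\beta_{j,k}|\ge\lambda_n/2)\le Cn^{-4}.$$
Outside the last event, the thresholded coefficient has squared error at most $C\min(\beta_{j,k}^2,\lambda_n^2)$. By the Cauchy–Schwarz inequality, its mean squared error is therefore at most $C(\ln n)\min(\beta_{j,k}^2,1/n)+Cn^{-2}$.

We claim that, for all $j\ge j_0$,
$$q_j:=2^j\sum_k\min(\beta_{j,k}^2,1/n)\,w(I_{j,k})\le C\Psi_n.$$
Let $\nu=dH$. If $Q_{j,k}$ meets only inner intervals of level $j$, then $2^j\beta_{j,k}^2\le C\sum\nu(I)^2$, the sum running over those intervals. Such indices contribute at most $CS_n(\nu,\mathcal D_j)\le C\Psi_n$. The number of other indices is bounded. Since $2^j\beta_{j,k}^2\le C$, each of them contributes at most $C\min(v_j^\pm,2^{-2js})$, and (6.5) proves the claim.

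For $j>j_1$, inequality (6.2) and $2^j\beta_{j,k}^2\le C$ give
$$\|H_j\|_w^2\le C\min\big(\max(1,n2^{-j})q_j,\ 2^{-2js}\big).$$
Use the first bound on the $O(\ln n)$ levels with $2^{2js}\le n$, and the second beyond. With (6.3), this yields $\sum_{j>j_1}\|H_j\|_w\le C(\ln n)^{3/2}\Psi_n^{1/2}$.

By (6.2) and Minkowski's inequality, the root of the risk is at most
$$C\sqrt{\frac{\ln n}n}+C\sum_{j=j_0}^{j_1}\Big(q_j\ln n+\frac{2^j}{n^2}\Big)^{1/2}+\sum_{j>j_1}\|H_j\|_w\le C(\ln n)^{3/2}\Psi_n^{1/2}.$$
Theorem 5.1 concludes the proof. $\square$

## References

[1] Antoniadis, A., Pensky, M. and Sapatinas, T. (2014). Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. *ESAIM Probab. Stat.*, 18, 1–41.

[2] Birgé, L. (1989). The Grenander estimator: a nonasymptotic approach. *Ann. Statist.*, 17, 1532–1549.

[3] Brunel, E. and Comte, F. (2009). Cumulative distribution function estimation under interval censoring case 1. *Electron. J. Stat.*, 3, 1–24.

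[4] Cator, E. (2011). Adaptivity and optimality of the monotone least-squares estimator. *Bernoulli*, 17, 714–735.

[5] Chesneau, C. and Willer, T. (2015). Estimation of a cumulative distribution function under interval censoring "case 1" via warped wavelets. *Comm. Statist. Theory Methods*, 44 (17). Numbering as in hal-00715260v4.

[6] Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.*, 1, 54–81.

[7] Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities. *Stochastic Process. Appl.*, 84, 313–342.

[8] Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.*, 14, 1–27.

[9] Groeneboom, P. and Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser, Basel.

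[10] Kerkyacharian, G. and Picard, D. (2004). Regression in random design and warped wavelets. *Bernoulli*, 10, 1053–1105.

[11] Klemes, I. (1985). A mean oscillation inequality. *Proc. Amer. Math. Soc.*, 93, 497–500.

[12] Korenovskii, A. A. (1992). The exact continuation of a reverse Hölder inequality and Muckenhoupt's conditions. *Math. Notes*, 52, 1192–1201.

[13] Pathak, R., Ma, C. and Wainwright, M. J. (2022). A new similarity measure for covariate shift with applications to nonparametric regression. *Proceedings of ICML*, PMLR 162.

[14] Reznikov, A. (2013). Sharp weak type estimates for weights in the class $A_{p_1,p_2}$. *Rev. Mat. Iberoam.*, 29, 433–478.

[15] Schmidt-Hieber, J. and Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli*, 30, 1845–1877.

[16] Stolyarov, D. and Zatitskiy, P. (2021). Sharp transference principle for BMO and $A_p$. *J. Funct. Anal.*, 281, 109085.

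[17] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[18] Vasyunin, V. (2004). The sharp constant in the reverse Hölder inequality for Muckenhoupt weights. *St. Petersburg Math. J.*, 15, 49–79.

[19] Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. Preprint, arXiv:2603.05897.

[20] Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.*, 30, 528–555.
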